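# Sharp Sample Complexity of Distributionally Robust Reinforcement Learning with Kernelized Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy trained on a simulator should tolerate errors in that simulator, and it should be learned from few queries. We determine the cost of meeting both demands when the states are continuous and the nominal dynamics are an unknown kernel function with Gaussian noise. For Kullback–Leibler uncertainty sets of radius $\rho$ and effective horizon $H$, the guarantee of Ramesh et al. (2023) for maximum variance reduction scales as $d^2H^4/\rho^2$ times a problem-dependent exponential. For the same algorithm, we replace this whole product by
$$\frac{H^3}{1+\rho}+\frac{H^4\rho^2\log(1+1/\rho)}{(\rho+\log(eH))^2}.$$
We prove a minimax lower bound with the same dependence, for every horizon and every radius. For chi-square sets we improve the rate from $\epsilon^{-4}$ to $\epsilon^{-2}$, again with a matching lower bound, and for total variation sets we save at least a factor of $H$. The main tool is a robust simulation lemma that is sharp up to a universal constant.

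## 1 Introduction

Reinforcement learning (RL) for physical systems is usually carried out in a simulator. Accurate simulators are expensive to query, and they still differ from the system on which the policy will run. Distributionally robust RL handles this difference by optimizing against all transition laws within distance $\rho$ of the simulated one. A basic question is how many additional queries this protection costs.

Ramesh, Sessa, Hu, Krause and Bogunovic [1] posed this question for continuous states and nonlinear dynamics. They learn the dynamics with a Gaussian process, choose queries by Maximum Variance Reduction (MVR), and plan robustly in the learned model. Their main theorem concerns Kullback–Leibler (KL) uncertainty sets and does not depend on the number of states. However, it is exponential in the reciprocal of an unknown dual variable, it diverges as $\rho\to0$, and it has no accompanying lower bound.

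In this paper we identify the correct dependence on the horizon and the radius, and show that MVR attains it.

### 1.1 Related Work

Robust Markov decision processes (MDPs) with rectangular uncertainty go back to [2, 3]. Write $H=1/(1-\gamma)$. For finite non-robust MDPs with a generative model, the optimal horizon dependence is $H^3$, by the total-variance argument of Azar et al. [4]. For finite robust MDPs, Shi et al. [5] obtain the optimal rate under total variation (TV) and nearly optimal rates under $\chi^2$. Early KL bounds are exponential in $H$ [6] or depend on the smallest positive transition probability $p_\wedge$ [7].

The strongest finite-state KL results we know of are those of Wang et al. [8]. Their upper bounds also depend on $p_\wedge$, so they do not apply to Gaussian transitions, and they match their lower bounds in some regimes only. Like [8], we control errors by the variance under the worst-case transition law. From [5] we borrow the span bound for TV and the idea of tuning a hard instance to the radius.

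For continuous states, [9, 10] treat known system equations with an unknown noise law, and [11] treats mixture ambiguity sets. Kernelized dynamics were studied without robustness in [12, 13], and [13] proves a simulation lemma for shifts of a Gaussian mean. MVR and its non-adaptive confidence bounds are analyzed by Vakili et al. [14], using the information gain of [15]. For the robust kernelized model, we know of no earlier improvement on [1] and no earlier lower bound.

### 1.2 Main Contributions

Section 3 sharpens the estimation guarantee of MVR, which removes a factor $d^2$ from the sample complexity. Section 4 bounds the Lipschitz constant of the robust value with respect to the nominal dynamics, and derives sample complexities for KL, $\chi^2$ and TV sets. The $\chi^2$ result answers a question left open in [1]. Section 5 shows that the three Lipschitz constants are optimal (for TV, when $\rho\le1/2$). It also shows that the KL and $\chi^2$ sample complexities are minimax optimal up to logarithmic factors, in the worst case over kernels.

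## 2 Problem Setting

The state space is $\mathcal S=\mathbb R^d$, the action space $\mathcal A$ is a Borel space, and $\mathcal X=\mathcal S\times\mathcal A$. The reward $r:\mathcal X\to[0,1]$ is known, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized. All functions are Borel, and $c,C$ denote positive universal constants. A query $x=(s,a)$ to the simulator returns
$$s'=f(s,a)+\omega,\qquad \omega\sim N(0,\sigma^2I),$$
where $f$ is unknown and the noise is independent across queries. We write $\|f\|_\infty=\sup_x\|f(x)\|_2$.

**Regularity assumptions:** As in [1], we view $f$ as a scalar function on $\mathcal X\times[d]$. It lies in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k\le1$, and $\|f\|_k\le B$. We write $k(x,x')$ for the corresponding $d\times d$ matrix. Let $\mathcal N(\zeta)$ be the $\zeta$-covering number of $\mathcal X$ in the pseudometric
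$$\varrho(x,x')=\sup_{\|g\|_k\le1}\|g(x)-g(x')\|_2 .$$
We assume that it is finite for all $\zeta>0$. This takes the place of the compactness and discretization assumptions of [1]. Since Gaussian noise is unbounded, a compact state space is modeled by letting $k$ and $r$ depend on the state through its projection onto that space.

**Robust MDP:** For laws $q,p$ with $w=dq/dp$, let $\mathrm{KL}(q\|p)=\mathbb E_p[w\log w]$ and $\chi^2(q\|p)=\mathbb E_p(w-1)^2$. Both are infinite unless $q\ll p$. Let $\mathrm{TV}(q\|p)=\sup_E|q(E)-p(E)|$. For one of these divergences $D$ and a radius $\rho>0$, define
$$\Phi(V,m)=\inf\big\{\mathbb E_qV:\ D\big(q\,\|\,N(m,\sigma^2I)\big)\le\rho\big\},$$
$$T_{\pi,f}V(s)=\int\big[r(s,a)+\gamma\,\Phi(V,f(s,a))\big]\,\pi(da|s).$$
This is the robust Bellman operator of the $(s,a)$-rectangular uncertainty set. It preserves bounded Borel functions, because $\Phi(V,\cdot)$ is continuous (Lemma 2). The robust value $V_{\pi,f}:\mathcal S\to[0,H]$ is its unique bounded fixed point, and $V^*_f=\sup_\pi V_{\pi,f}$. A policy is *$\epsilon$-optimal for $f$* if $\|V_f^*-V_{\pi,f}\|_\infty\le\epsilon$.

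The operator $T=T_{\pi,f}$ is monotone and satisfies $T(U+b)=TU+\gamma b$ for $b\in\mathbb R$. Iterating it from $U+Hb$ gives, for bounded $U$,
$$TU\le U+b\ \Rightarrow\ V_{\pi,f}\le U+Hb,\qquad TU\ge U+b\ \Rightarrow\ V_{\pi,f}\ge U+Hb. \tag{1}$$

## 3 Sampling Algorithm

We use the algorithm of [1] without modification.

**Multi-output Gaussian process:** Fix $\lambda>0$. After $n$ queries, let $\mathbf y\in\mathbb R^{nd}$ stack the responses, let $\mathbf K=[k(x_i,x_j)]_{i,j\le n}$, and let $\mathbf k(x)=[k(x,x_1),\dots,k(x,x_n)]$. The posterior mean and covariance are
$$\mu_n(x)=\mathbf k(x)(\mathbf K+\lambda I)^{-1}\mathbf y,\qquad \Sigma_n(x)=k(x,x)-\mathbf k(x)(\mathbf K+\lambda I)^{-1}\mathbf k(x)^\top .$$

**Maximum variance reduction:** For $i=1,\dots,N$, MVR queries a maximizer $x_i$ of $\operatorname{tr}\Sigma_{i-1}(x)$. It then returns $\hat f_N=\mu_N$. We assume that maximizers exist and that ties are broken by a fixed rule, so the queries are deterministic.

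The information gain $\Gamma_n$ is the supremum of $\frac12\log\det(I+\lambda^{-1}\mathbf K)$ over Gram matrices of $n$ points of $\mathcal X\times[d]$. The confidence width is
$$\beta_N(\delta)=1+\frac{B\sqrt\lambda}{\sigma}+\sqrt{2\log\frac{2\,\mathcal N(\sqrt{\lambda/N})}{\delta}} .$$
For Hölder kernels on bounded Euclidean domains, $\beta_N^2$ is logarithmic in $N$ and $1/\delta$, like the width used in [1].

**Lemma 1.** *If $N\ge2\Gamma_{Nd}$, then with probability at least $1-\delta$,*
$$\|\hat f_N-f\|_\infty\le4\sigma\beta_N(\delta)\sqrt{\Gamma_{Nd}/N}.$$

The corresponding bound in [1] has an additional factor $d$. The proof is in Appendix A.

## 4 Sample Complexity

Let $\psi(x)=x\sqrt{\log(1+1/x)}$ and define
$$L_{\mathrm{KL}}=\gamma\left(\frac{H^{3/2}}{\sqrt{1+\rho}}+\frac{H^2\,\psi(\rho)}{\rho+\log(eH)}\right).$$
As in [1], we count simulator queries only, and leave planning in the learned model to an oracle.

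**Theorem 1** (Sample complexity of MVR under KL uncertainty). *Let $D=\mathrm{KL}$, $\epsilon>0$, $\epsilon'\ge0$ and $\delta\in(0,1)$. Suppose that*
$$N\ \ge\ \Gamma_{Nd}\,\max\Big\{2,\ C\,\frac{\beta_N^2(\delta)\,L_{\mathrm{KL}}^2}{\epsilon^2}\Big\}.$$
*Then with probability at least $1-\delta$, every policy that is $\epsilon'$-optimal for $\hat f_N$ is $(\epsilon+\epsilon')$-optimal for $f$.*

For comparison, Theorem 1 of [1], which treats $\sigma$ and $\lambda$ as constants, requires $N$ of order
$$e^{\frac{(2-\gamma)H}{\alpha_{\rm kl}}}\ \frac{d^2\gamma^2H^4}{\rho^2}\cdot\frac{\beta_N^2(\delta)\Gamma_{Nd}}{\epsilon^2}.$$
Here $\alpha_{\rm kl}\in(0,H/(2\rho))$ depends on the problem and has no a priori lower bound. Since $\psi(\rho)^2\le\rho$, we always have $L_{\rm KL}^2\le4\gamma^2H^4/(\rho+\log(eH))$. Theorem 1 therefore improves the rate for every $\gamma$ and $\rho$, even for the most favorable $\alpha_{\rm kl}$.

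There are four regimes:

| Radius | Order of $L_{\rm KL}^2/\gamma^2$ |
|---|---|
| $\rho\le\sqrt{\log(eH)/H}$ | $H^3$ |
| $\sqrt{\log(eH)/H}\le\rho\le1$ | $H^4\rho^2\log(e/\rho)/\log^2(eH)$ |
| $1\le\rho\le\log(eH)$ | $H^4\rho/\log^2(eH)$ |
| $\rho\ge\log(eH)$ | $H^4/\rho$ |

Thus robustness is free up to a radius of about $H^{-1/2}$. Its cost peaks near $\rho=\log H$ and then falls. Finite MDPs behave differently: there, [8] proves a lower bound proportional to $\rho e^\rho H^4$, up to logarithms, for $1/H\le\rho<\log(1/p_\wedge)$.

Theorem 1 rests on the following deterministic statement, which needs no kernel assumption.

**Theorem 2** (Robust simulation lemma). *Let $D=\mathrm{KL}$. For all $f,g:\mathcal X\to\mathbb R^d$ and all policies $\pi$,*
$$\|V_{\pi,f}-V_{\pi,g}\|_\infty\le C\,L_{\rm KL}\,\|f-g\|_\infty/\sigma .$$

Both theorems are proved in Appendix B. The argument has three steps.

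**Step (i):** We differentiate $\Phi(V,m)$ in $m$. The gradient is, up to sign and scale, the dual variable times the mean displacement of the worst-case law. A small dual variable therefore makes the gradient small. The exponential in [1] comes from bounding the numerator and denominator of this quantity separately.

**Step (ii):** We bound the gradient by an affine function of the variance of $V$ under the worst-case law. The function $\psi$ accounts for the states from which the adversary removes mass. The denominator $\rho+\log(eH)$ comes from a Bennett-type bound on the dual variable.

**Step (iii):** We add a small concave quadratic function of $V$ to $V$. Its Jensen gap cancels the variance term, so (1) applies. Moving from $f$ to $g$ in small steps removes the second-order error. This replaces the total-variance argument of [4], and it avoids comparing the worst-case kernels of two different models.

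**Other uncertainty sets:** Only Steps (i) and (ii) depend on the divergence. Appendix C carries them out for $\chi^2$ and TV.

**Proposition 1** ($\chi^2$ uncertainty). *For $D=\chi^2$, Theorems 1 and 2 hold with $L_{\rm KL}$ replaced by*
$$L_{\chi^2}=\gamma\big(H^{3/2}+H^2\,\psi(\log(1+\rho))\big).$$

**Proposition 2** (TV uncertainty). *For $D=\mathrm{TV}$ and $\rho\in(0,1)$, Theorems 1 and 2 hold with $L_{\rm KL}$ replaced by*
$$L_{\rm TV}=\gamma H\sqrt{\min\{H,1/\rho\}}.$$

For $\chi^2$ with a fixed radius, the factor $d^2H^8/\epsilon^4$ of [1] becomes $H^4/\epsilon^2$. For TV, the factor $d^2H^4/\rho^2$ becomes $H^2\min\{H,1/\rho\}$, which agrees with the finite-state rate of [5]. The event in Lemma 1 does not involve $r,\gamma,\rho$ or $D$, so one data set serves all of them at once.

## 5 Lower Bounds

Write $L_D$ for the constant associated with the divergence $D$.

**Theorem 3** (Optimality). *Fix any $\gamma\in(0,1)$ and $\rho,\sigma>0$.*

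*(a) Let $D$ be KL, $\chi^2$, or TV with $\rho\le1/2$. There is a problem with $d=1$ and one action, and there are dynamics $f\ne g$, such that*
$$\|V_{\pi,f}-V_{\pi,g}\|_\infty\ge c\,L_D\|f-g\|_\infty/\sigma.$$

*(b) Let $D$ be KL or $\chi^2$, and let $K\ge2$, $0<\epsilon\le\gamma H/32$ and $0<\delta\le1/16$. There is a problem with $d=2$, $K$ actions, a continuous kernel of rank at most $K+1$, and a norm bound $B$, with the following property. If an algorithm makes $N$ adaptive queries and returns an $\epsilon$-optimal policy with probability at least $1-\delta$ whenever $\|f\|_k\le B$, then*
$$N\ge c\,\frac{K\,L_D^2\log(1/\delta)}{\epsilon^2}.$$
*In this problem $B/\sigma$ is at most polynomial in $K,H,\rho,1/\rho,1/\epsilon$, and the choice $\lambda=\sigma^2/B^2$ gives*
$$\beta_N^2(\delta)\Gamma_{Nd}\le CK\log\frac{2NB}{\sigma}\,\log\frac{KNB}{\sigma\delta}.$$

So Theorem 1 and Proposition 1 are tight up to the logarithms in $\beta_N^2\Gamma_{Nd}$. The hard instances depend on the state only through its projection onto a compact box. The proof is in Appendix D.

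## 6 Conclusions

We determined, up to a universal constant, how sensitive a robust value is to the mean of Gaussian dynamics. As a consequence, MVR with robust planning is minimax optimal up to logarithmic factors for KL and $\chi^2$ sets, at every horizon and radius. Two questions remain open. Our lower bound is a worst case over kernels, and a fixed kernel such as the Matérn kernel may allow a better rate. For TV we proved that the simulation lemma is sharp, but we did not prove a lower bound for learning a policy.

## Appendix A. Theoretical Guarantees of MVR

**Proof of Lemma 1.** Write $\Gamma=\Gamma_{Nd}$. Define $\Psi(x):\mathbb R^d\to\mathcal H$ by $\Psi(x)^*g=g(x)$. Let $Q_n=\sum_{i\le n}\Psi(x_i)\Psi(x_i)^*$ and $A_n=Q_n+\lambda I$. The nonzero eigenvalues $\kappa_j$ of $Q_N$ are those of $\mathbf K$. In this notation the posterior formulas read
$$\Sigma_n(x)=\lambda\Psi(x)^*A_n^{-1}\Psi(x),\qquad \hat f_N-f=-\lambda A_N^{-1}f+\xi,\qquad \xi=A_N^{-1}\sum_{i\le N}\Psi(x_i)\omega_i .$$

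*Posterior variance.* We use the matrix determinant lemma, the inequality $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the query rule, and $\Sigma_N\preceq\Sigma_{i-1}$. For every $x$ they give
$$2\Gamma\ge\sum_j\log\Big(1+\frac{\kappa_j}\lambda\Big)=\sum_{i=1}^N\log\det\Big(I+\frac{\Sigma_{i-1}(x_i)}\lambda\Big)\ge N\log\Big(1+\frac{\operatorname{tr}\Sigma_N(x)}\lambda\Big).$$
Since $2\Gamma/N\le1$ and $e^u-1\le2u$ on $[0,1]$, we get $\operatorname{tr}\Sigma_N(x)\le4\lambda\Gamma/N$.

*Bias.* Using $\|A_N^{-1/2}f\|_k\le B/\sqrt\lambda$,
$$\|\lambda\Psi(x)^*A_N^{-1}f\|_2\le B\|\Sigma_N(x)\|_{\rm op}^{1/2}\le2B\sqrt{\lambda\Gamma/N}.$$

*Noise.* The queries are deterministic, so $\xi$ is a centered Gaussian vector with covariance $\sigma^2A_N^{-1}Q_NA_N^{-1}\preceq\sigma^2A_N^{-1}$. Hence
$$\mathbb E\|\xi(x)\|_2^2\le\frac{4\sigma^2\Gamma}N,\qquad \mathbb E\|\xi\|_k^2=\sigma^2\sum_j\frac{\kappa_j}{(\kappa_j+\lambda)^2}\le\frac{\sigma^2}{\lambda}\sum_j\log\Big(1+\frac{\kappa_j}{\lambda}\Big)\le\frac{2\sigma^2\Gamma}\lambda .$$
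By Gaussian concentration [19], a centered Gaussian vector $X$ satisfies $\|X\|\le(1+\sqrt{2\ell})(\mathbb E\|X\|^2)^{1/2}$ with probability at least $1-e^{-\ell}$. Take $\zeta=\sqrt{\lambda/N}$ and $\ell=\log(2\mathcal N(\zeta)/\delta)$. Apply this bound to $\xi$ and to $\xi(x')$ for each $x'$ in a minimal $\zeta$-net. With probability at least $1-\delta$, for all $x$,
$$\|\xi(x)\|_2\le\max_{x'}\|\xi(x')\|_2+\zeta\|\xi\|_k\le(2+\sqrt2)(1+\sqrt{2\ell})\,\sigma\sqrt{\Gamma/N}.$$
Adding the bias completes the proof. ∎

## Appendix B. Sample Complexity Bounds for KL Uncertainty Sets

**Proof of Theorem 1.** On the event of Lemma 1, Theorem 2 gives $\|V_{\pi,f}-V_{\pi,\hat f_N}\|_\infty\le\epsilon/2$ for all $\pi$, provided $C$ is large enough. If $\hat\pi$ is $\epsilon'$-optimal for $\hat f_N$, then
$$V_f^*\le V^*_{\hat f_N}+\epsilon/2\le V_{\hat\pi,\hat f_N}+\epsilon'+\epsilon/2\le V_{\hat\pi,f}+\epsilon'+\epsilon. \qquad ∎$$

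From now on we rescale the states so that $\sigma=1$. Put
$$h(x)=x(1-x),\qquad M=H,\qquad G=\frac{L_D}{\gamma HM},\qquad \Theta=C_1GM,$$
where $C_1$ is a sufficiently large universal constant. We keep $M$ separate from $H$ because it takes a different value for TV. The proofs of Theorem 2 and Lemma 2 use only three facts: Lemma 3, the inequalities $1\le M\le H$, and the bound $\sup V-\inf V\le M$ for every robust value $V$.

**Lemma 2** (One robust backup). *Let $W:\mathbb R^d\to[0,1]$ and $\|m'-m\|_2\le t$.*

*(a) $|\Phi(W,m')-\Phi(W,m)|\le2\Theta t$.*

*(b) If $\Theta t\le1$, then*
$$\Phi\big(W+\Theta t\,h(W),m'\big)\le\Phi(W,m)+\Theta t\Big[h(\Phi(W,m))+\frac1M+3\Theta t\Big].$$

**Proof of Theorem 2.** Let $t=\|f-g\|_\infty<\infty$, $V=V_{\pi,f}$, $\underline V=\inf V$ and $W=(V-\underline V)/M\in[0,1]$. Note that $\gamma H\Theta=C_1L_D$, and that $\Phi(\cdot,m)$ commutes with increasing affine maps. By symmetry it suffices to bound $V_{\pi,g}-V$ from above.

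If $\gamma\le1/2$, then $M\le2$. Lemma 2(a) gives $T_{\pi,g}V\le V+2\gamma M\Theta t$, so (1) gives $V_{\pi,g}\le V+4C_1L_Dt$.

Let $\gamma>1/2$, and suppose first that $\Theta t\le1$. Fix $s$, and write $\phi_a=\Phi(W,f(s,a))$ and $\bar\phi=\int\phi_a\,\pi(da|s)$. The Bellman equation gives
$$M\,(W(s)-\bar\phi)=\int r(s,a)\,\pi(da|s)-(1-\gamma)(\underline V+M\bar\phi)\in[-1,1],$$
because $\underline V+M\bar\phi\in[0,H]$. The function $h$ is concave and 1-Lipschitz on $[0,1]$, so
$$\int h(\phi_a)\,\pi(da|s)\le h(\bar\phi)\le h(W(s))+1/M .$$
Set $U=V+M\Theta t\,h(W)$. By Lemma 2(b),
$$T_{\pi,g}U\le V+\gamma M\Theta t\Big[h(W)+\frac2M+3\Theta t\Big]\le U+2\Theta t+3M\Theta^2t^2 .$$
Now (1), $h\le1/4$ and $M\le H$ give
$$V_{\pi,g}\le V_{\pi,f}+3H\Theta t+3HM\Theta^2t^2 .$$

For general $t$, take $n\ge\Theta t$. Apply the last inequality to consecutive members of the sequence $f+\frac in(g-f)$, $0\le i\le n$, and sum. The quadratic terms total $3HM\Theta^2t^2/n$. Letting $n\to\infty$ yields $V_{\pi,g}-V_{\pi,f}\le3H\Theta t\le6C_1L_Dt$. ∎

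To prove Lemma 2 we move the function and the mean at the same time. Fix $t>0$, a vector $e$ with $\|e\|_2\le1$, and $\theta\ge0$ with $\theta t\le1$. For $\tau\in[0,t]$ let
$$u_\tau(x)=x+\theta\tau h(x),\qquad p_\tau=N(m+\tau e,I),\qquad F(\tau)=\Phi(u_\tau(W),m+\tau e).$$
Each $u_\tau$ is an increasing bijection of $[0,1]$. Write $D^-F(\tau)=\limsup_{\eta\downarrow0}(F(\tau)-F(\tau-\eta))/\eta$.

**Lemma 3** (Derivative along the path). *$F$ is upper semicontinuous. For each $\tau\in(0,t]$ there is a random variable $Y\in[0,1]$ such that $\mathbb E\,u_\tau(Y)=F(\tau)$ and*
$$D^-F(\tau)\le\theta\,\mathbb Eh(Y)+\Theta\,(v+1/M),\qquad v=\operatorname{Var}u_\tau(Y).$$

**Proof of Lemma 2.** Take $e=(m'-m)/t$. If $D^-F\le b$ on $(0,t]$, then $F(t)\le F(0)+bt$. Indeed, for $b'>b$ the upper semicontinuous function $F(\tau)-b'\tau$ attains its maximum on $[0,t]$, and a maximizer $\tau>0$ would have $D^-F(\tau)\ge b'$.

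(a) Take $\theta=0$. Lemma 3 gives $D^-F\le2\Theta$. Exchanging $m$ and $m'$ gives the other direction.

(b) Take $\theta=\Theta$. We have $|u_\tau(x)-x|\le\Theta t/4$, so part (a) gives $|F(\tau)-F(0)|\le\frac94\Theta t$. Hence
$$\mathbb Eh(Y)\le\mathbb Eh(u_\tau(Y))+\tfrac14\Theta t=h(F(\tau))-v+\tfrac14\Theta t\le h(F(0))-v+3\Theta t .$$
Substituting this into Lemma 3 cancels $v$ and leaves $D^-F\le\Theta[h(F(0))+1/M+3\Theta t]$. ∎

We repeatedly use the Donsker–Varadhan inequality [19]:
$$\mathbb E_qX\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^X. \tag{2}$$

**Proof of Lemma 3 for KL.** By translation invariance, $F(\tau)=\inf_q\int u_\tau(W(s))\,q(s-m-\tau e)\,ds$, where $q$ ranges over the Lebesgue densities in the ball around $N(0,I)$. Each integral is continuous in $\tau$, since translation is continuous in $L^1$. So $F$ is upper semicontinuous.

Fix $\tau$, and put $p=p_\tau$, $U=u_\tau(W)$ and $Z(s)=\langle e,s-m-\tau e\rangle$. Then $Z$ is the derivative of the log-density of $p_\tau$ in $\tau$. Under $p$ it is a centered Gaussian of variance at most 1. We will find a differentiable function $J\le F$ with $J(\tau)=F(\tau)$. This implies $D^-F(\tau)\le J'(\tau)$. Let $w_0$ be the essential infimum of $W$ for Lebesgue measure.

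*Case 1: $p(W=w_0)\ge e^{-\rho}$.* The law $p(\cdot\mid W=w_0)$ is feasible, so $F(\tau)=u_\tau(w_0)$. Take $J(\tau')=u_{\tau'}(w_0)$ and $Y=w_0$. Then $J'(\tau)=\theta h(Y)$.

*Case 2: $p(W=w_0)<e^{-\rho}$.* Consider the laws $dq\propto e^{-U/\alpha}dp$ for $\alpha>0$. Their divergence from $p$ is continuous in $\alpha$ and tends to 0 as $\alpha\to\infty$. Choose $\zeta>0$ with $p(W\le w_0+\zeta)<e^{-\rho}$. As $\alpha\downarrow0$, the $q$-probability of this set tends to 1, so by data processing the divergence eventually exceeds $\rho$. Fix $\alpha$ with $\mathrm{KL}(q\|p)=\rho$, and take the dual objective of [16],
$$J(\tau')=-\alpha\log\mathbb E_{p_{\tau'}}e^{-u_{\tau'}(W)/\alpha}-\alpha\rho .$$
By (2), $J\le F$. Also $J(\tau)=\mathbb E_qU\ge F(\tau)$, so equality holds at $\tau$. Differentiating under the integral gives
$$J'(\tau)=\theta\,\mathbb E_qh(W)-\alpha\,\mathbb E_qZ .$$
Let $Y$ have the law of $W$ under $q$, and apply Lemma 5 below. ∎

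The function $x\log(1+1/x)$ increases from 0 to 1 on $(0,\infty)$. It follows that $\psi$ is increasing and that $\frac45\min\{x,\sqrt x\}\le\psi(x)\le\sqrt x$. Also, $\psi(x)/x$ is decreasing, and $\psi(x)\le Cx^{2/3}$.

**Lemma 4** (Gaussian moments). *Let $Z$ be a centered Gaussian of variance at most 1 under $p$.*

*(a) If $\mathrm{KL}(q\|p)\le\kappa$, then $|\mathbb E_qZ|\le\sqrt{2\kappa}$ and $\mathbb E_qZ^2\le4\kappa+2$.*

*(b) Let $\mathrm{KL}(q\|p)\le1$ and $w=dq/dp$. Suppose that $w-1=wa-b$ for functions $a,b$ with $0\le b\le1$ and $\mathbb E_pb\le\rho$. Then $|\mathbb E_qZ|\le\sqrt{6\,\mathbb E_qa^2}+\sqrt2\,\psi(\rho)$.*

**Proof.** (a) Apply (2) to $X=tZ$ and optimize over $t\in\mathbb R$. Then apply it to $X=Z^2/4$, using $\mathbb E_pe^{Z^2/4}\le\sqrt2$.

(b) We have $\mathbb E_qZ=\mathbb E_p[(w-1)Z]=\mathbb E_q[aZ]-\mathbb E_p[bZ]$. Cauchy–Schwarz and (a) bound the first term. For the second, let $\mu=\mathbb E_pb$, which we may assume is positive. The law with density $b/\mu$ has divergence at most $\log(1/\mu)$ from $p$. So (a) gives $|\mathbb E_p[bZ]|\le\mu\sqrt{2\log(1/\mu)}\le\sqrt2\psi(\mu)\le\sqrt2\psi(\rho)$. ∎

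**Lemma 5** (Gradient versus worst-case variance). *Let $Z$ be as in Lemma 4 and let $0\le U\le1$. Suppose that $dq\propto e^{-U/\alpha}dp$ with $\alpha>0$ and $\mathrm{KL}(q\|p)=\rho$. With $v=\operatorname{Var}_qU$,*
$$\alpha|\mathbb E_qZ|\le CG\,(1+Hv),\qquad G=\frac1{\sqrt{H(1+\rho)}}+\frac{\psi(\rho)}{\rho+\log(eH)} .$$

**Proof.** Let $w=dq/dp$. Since $\mathbb E_q\log w=\rho$, we have $\log w=\rho-(U-\mathbb E_qU)/\alpha$. Moreover $\mathbb E_q[1/w]=1$, $U-\mathbb E_qU\le1$, and $(e^x-1-x)/x^2$ is increasing. As in the proof of Bennett's inequality, these facts give
$$e^\rho=\mathbb E_qe^{(U-\mathbb E_qU)/\alpha}\le1+v\,(e^{1/\alpha}-1-1/\alpha). \tag{3}$$
In particular $v>0$. Put $\Lambda=\log(1+H(e^\rho-1))$. By (3) and the concavity of $\log(1+x)$,
$$\frac1\alpha\ge\log\Big(1+\frac{e^\rho-1}v\Big)\ge\log\Big(1+\frac{H(e^\rho-1)}{1+Hv}\Big)\ge\frac\Lambda{1+Hv}. \tag{4}$$
We will also use
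$$2\sqrt v\le(1+Hv)/\sqrt H. \tag{5}$$

*Case 1: $\rho\ge1$.* Here $\Lambda\ge\max\{1,\rho,\log H\}\ge(\rho+\log(eH))/3$. Lemma 4(a) gives $|\mathbb E_qZ|\le\sqrt{2\rho}\le2\psi(\rho)$. The claim follows from (4).

*Case 2: $\rho<1$ and $\alpha\ge1$.* Since $e^x-1-x\le x^2$ on $[0,1]$, (3) gives $\rho\le v/\alpha^2$. So $\alpha|\mathbb E_qZ|\le\alpha\sqrt{2\rho}\le\sqrt{2v}$, and (5) applies.

*Case 3: $\rho<1$ and $\alpha<1$.* On $\{w\ge1\}$, put $a=1-1/w$ and $b=0$. On $\{w<1\}$, put $a=\log w$ and $b=w\log w-w+1$. Then $w-1=wa-b$ and $0\le b\le1$. Also $\mathbb E_pb\le\mathbb E_p[w\log w-w+1]=\rho$. Finally $|a|\le|\log w|$, so $\mathbb E_qa^2\le v/\alpha^2+\rho^2$. Lemma 4(b) and $\rho\le\frac54\psi(\rho)$ give
$$\alpha|\mathbb E_qZ|\le\sqrt{6v}+5\alpha\psi(\rho). \tag{6}$$
The first term is handled by (5). If $\rho\le H^{-3/4}$, the second is at most $C\rho^{2/3}\le CH^{-1/2}$. Otherwise $\Lambda\ge\log(1+H^{1/4})\ge c\,(\rho+\log(eH))$, and (4) bounds the second term. ∎

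## Appendix C. Other Uncertainty Sets

By Appendix B, it suffices in each case to choose $M$, check the span bound, and prove Lemma 3. We keep the notation $p,U,Z,w_0$ from the proof of that lemma.

### C.1 $\chi^2$ Uncertainty Set

**Proof of Proposition 1.** Take $M=H$, so that the span bound is immediate. Let $\bar\rho=\log(1+\rho)$. Then $G=H^{-1/2}+\psi(\bar\rho)$. By Jensen's inequality, every feasible $q$ has $\mathrm{KL}(q\|p)\le\bar\rho\le\rho$. Upper semicontinuity and the case $p(W=w_0)\ge e^{-\bar\rho}$ are treated exactly as for KL.

In the remaining case, consider the laws $q$ with density $w=(\eta-U)_+/\alpha$ with respect to $p$, where $\eta>u_\tau(w_0)$ and $\alpha=\mathbb E_p(\eta-U)_+$. The quantity $\mathbb E_pw^2$ is continuous in $\eta$ and tends to 1 as $\eta\to\infty$. It is at least $1/p(U<\eta)$, which exceeds $1+\rho$ for $\eta$ near $u_\tau(w_0)$. Fix $\eta$ with $\mathbb E_pw^2=1+\rho$, and take the dual objective of [17],
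$$J(\tau')=\eta-\Big((1+\rho)\,\mathbb E_{p_{\tau'}}(\eta-u_{\tau'}(W))_+^2\Big)^{1/2}.$$
Cauchy–Schwarz gives $J\le F$. Also $J(\tau)=\eta-\alpha(1+\rho)=\mathbb E_qU\ge F(\tau)$. Differentiating,
$$J'(\tau)=\theta\,\mathbb E_qh(W)-\tfrac\alpha2\,\mathbb E_q[wZ].$$
Let $Y$ have the law of $W$ under $q$. It remains to show that $\alpha|\mathbb E_q[wZ]|\le CG(1+Hv)$.

Under $q$ we have $\alpha w=\eta-U$ almost surely, so $\operatorname{Var}_qw=v/\alpha^2$. Since $\mathbb E_qw=1+\rho$,
$$\alpha|\mathbb E_q[wZ]|\le\sqrt{v\,(4\bar\rho+2)}+\alpha(1+\rho)|\mathbb E_qZ|. \tag{7}$$
Note also that $\sup w-\inf w\le1/\alpha$.

*Case 1: $\rho\ge1$.* We have $\rho=\mathbb E_qw-\mathbb E_pw\le1/\alpha$, so $\alpha(1+\rho)\le2$. By Lemma 4(a) and $\bar\rho\ge\log2$, the right side of (7) is at most $C\sqrt{\bar\rho}\le C'\psi(\bar\rho)$.

*Case 2: $\rho<1$ and $\alpha\ge2$.* Here $w\ge1/2$, so $v/\alpha^2=\operatorname{Var}_qw\ge\frac12\operatorname{Var}_pw=\rho/2$. Hence $\alpha|\mathbb E_qZ|\le\alpha\sqrt{2\rho}\le2\sqrt v$. Now use (7) and (5).

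*Case 3: $\rho<1$ and $\alpha<2$.* Put $a=(w-1)/\max\{w,1\}$ and $b=(1-w)_+^2$. Then $w-1=wa-b$, $0\le b\le1$ and $\mathbb E_pb\le\rho$. Also $\mathbb E_qa^2\le\mathbb E_q(w-1)^2=v/\alpha^2+\rho^2$. So (6) holds again. Since $\bar\rho\le\rho\le2\bar\rho$, we have $\psi(\rho)\le2\psi(\bar\rho)$. Now use (7) and (5). ∎

### C.2 Total Variation Distance

**Proof of Proposition 2.** Take $M=\min\{H,1/\rho\}$, so that $G=M^{-1/2}$. Mixing the nominal law with a point mass shows that $\Phi(V,m)\le(1-\rho)\sup V+\rho\inf V$. For a robust value $V$, the Bellman equation then gives, as in [5],
$$\sup V-\inf V\le1+\gamma(1-\rho)(\sup V-\inf V).$$
So the span is at most $1/(1-\gamma+\gamma\rho)\le M$.

Let $\underline W=\inf W$. For $\eta\in[\underline W,1]$ define
$$J_\eta(\tau')=\mathbb E_{p_{\tau'}}u_{\tau'}(W\wedge\eta)-\rho\,u_{\tau'}(\eta)+\rho\,u_{\tau'}(\underline W).$$
The function $u_{\tau'}(W\wedge\eta)$ lies below $u_{\tau'}(W)$ and has oscillation at most $u_{\tau'}(\eta)-u_{\tau'}(\underline W)$. Hence $J_\eta\le F$.

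Choose $\eta$ with $p(W>\eta)\le\rho\le p(W\ge\eta)$. Move the mass $\rho$ on which $W$ is largest to a point where $W$ is nearly minimal. This shows that $J_\eta(\tau)=F(\tau)$. Thus $F=\max_\eta J_\eta$, and $F$ is continuous because the $J_\eta$ are equicontinuous.

Let $Y$ have the law of $W\wedge\eta$ under $p$, with mass $\rho$ moved from $\eta$ to $\underline W$. Then $\mathbb Eu_\tau(Y)=F(\tau)$ and
$$J_\eta'(\tau)=\theta\,\mathbb Eh(Y)+\mathbb E_p\big[(u_\tau(W\wedge\eta)-F(\tau))Z\big].$$
By Cauchy–Schwarz, the last term is at most $\sqrt{v+\rho}\le\sqrt{v+1/M}\le G(1+Mv)$. This proves Lemma 3 for TV. ∎

## Appendix D. Proofs of the Lower Bounds

We again take $\sigma=1$; the general case follows by rescaling the states. Let $\bar\rho=\rho$ for KL and $\bar\rho=\log(1+\rho)$ for $\chi^2$. For these two divergences, Lemma 4(a) shows that each noise coordinate $\omega$ satisfies
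$$|\mathbb E_q\omega|\le\sqrt{2\bar\rho},\qquad\mathbb E_q\omega^2\le4\bar\rho+2\qquad\text{for every feasible }q. \tag{8}$$

The building block is a chain on $\mathbb R$ with one action. For parameters $\tau>0$, $A\ge0$ and $m\in\mathbb R$, let
$$r(y)=\min\{1,\max\{0,y/\tau\}\},\qquad g_\theta(y)=m+\theta+A\,r(y).$$
Write $T_\theta$ and $V_\theta$ for its Bellman operator and robust value.

**Lemma 6** (A sensitive chain). *In the setting of Theorem 3(a), there are $\tau,A,m$ and $0<\bar\Delta\le C\gamma H/L_D$ such that $V_{\bar\Delta}(0)-V_0(0)\ge\gamma H/4$.*

**Proof of Theorem 3.** Part (a) follows from Lemma 6 with $f=g_0$ and $g=g_{\bar\Delta}$. For part (b) we reduce to best-arm identification and use the standard change of measure, as in [18].

**Step (i): two close chains.** Divide $[0,\bar\Delta]$ into $n=\lfloor\gamma H/(32\epsilon)\rfloor\ge\gamma H/(64\epsilon)$ intervals of length $\Delta=\bar\Delta/n\le C\epsilon/L_D$. One of them, say $[\theta_0,\theta_0+\Delta]$, satisfies
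$$V_{\theta_0+\Delta}(0)-V_{\theta_0}(0)\ge\gamma H/(4n)\ge8\epsilon. \tag{9}$$

**Step (ii): $K$ copies.** The states are $(y,z)\in\mathbb R^2$, the actions are $1,\dots,K$, and the reward is $r(y)$. Let $R=H\sqrt{(4\bar\rho+2)/\epsilon}$ and $I_j=[(3j-1)R,(3j+1)R]$ for $0\le j\le K$. Let $\chi_0,\dots,\chi_K$ be the continuous partition of unity on $\mathbb R$ that has $\chi_j=1$ on $I_j$, is linear between consecutive intervals, and is constant outside $[0,3KR]$. For $1\le j\le K$ put $\phi_j(z,a)=\chi_j(z)+\chi_0(z)\mathbf 1\{a=j\}$, so that $\sum_j\phi_j=1$. Given $\theta_1,\dots,\theta_K$, define
$$f(y,z,a)=\Big(m+Ar(y)+\sum_j\theta_j\phi_j(z,a),\ \ 3R\sum_jj\,\phi_j(z,a)\Big).$$
Let $f^0$ be the instance with all $\theta_i=\theta_0$. Let $f^j$ be obtained from it by raising $\theta_j$ to $\theta_0+\Delta$.

Fix one of these instances and a policy $\pi$. For $j\ge1$, let $e_j$ be the supremum of $|V_{\pi,f}(y,z)-V_{\theta_j}(y)|$ over $y\in\mathbb R$ and $z\in I_j$. Consider the uncertainty set centered at a mean $(m',3jR)$. By (8), each of its laws gives $\{z\notin I_j\}$ probability at most $\epsilon/H^2$. The first marginals of its laws form exactly the one-dimensional uncertainty set centered at $m'$: one inclusion is data processing, and the other uses product laws. Therefore
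$$\big|\Phi\big(V_{\pi,f},(m',3jR)\big)-\Phi(V_{\theta_j},m')\big|\le e_j+\epsilon/H .$$
The Bellman equations give $e_j\le\gamma(e_j+\epsilon/H)$, so $e_j+\epsilon/H\le\epsilon$. At $s_0=(0,0)$ it follows that
$$\Big|V_{\pi,f}(s_0)-\sum_a\pi(a|s_0)V_{\theta_a}(0)\Big|\le\epsilon .$$
By (9), under $f^j$ a policy with $\pi(j|s_0)\le1/2$ loses at least $4\epsilon-2\epsilon>\epsilon$ at $s_0$.

**Step (iii): the kernel.** Let $b=\|f^0\|_\infty$ and $\mathbf e=(1,0)^\top$, and set
$$k(x,x')=\frac{f^0(x)f^0(x')^\top}{2b^2}+\frac12\sum_j\phi_j(x)\phi_j(x')\,\mathbf e\mathbf e^\top,\qquad B^2=2b^2+2\Delta^2 .$$
This kernel is continuous, is bounded by 1, and has rank at most $K+1$. Every $f^j$ has norm at most $B$.

We have $b\ge\max\{A/2,3KR\}$. So for each action, the functions in the unit ball are $C$-Lipschitz in $(r(y),z/R)$, and constant in $z$ outside $[0,3KR]$. Hence $\mathcal N(\zeta)\le CK^2(1+1/\zeta)^2$. With $\lambda=B^{-2}$, the rank bound gives $\Gamma_{2N}\le\frac{K+1}2\log(1+2NB^2)$. These two estimates give the stated bound on $\beta_N^2\Gamma_{Nd}$. The parameters $A,|m|,\bar\Delta$ chosen in Lemma 6 are polynomially bounded in $H,\rho,1/\rho$, which gives the stated bound on $B$.

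**Step (iv): change of measure.** Let $\mathbb P_j$ be the law of the algorithm's run under $f^j$, and let $E_j=\{\hat\pi(j|s_0)>1/2\}$. These events are disjoint, and $\mathbb P_j(E_j^c)\le\delta$ by Step (ii). The chain rule and data processing give
$$\frac{\Delta^2}2\,\mathbb E_0\sum_{i=1}^N\phi_j(x_i)^2=\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\mathbb P_0(E_j^c)\log\frac1\delta-\log2 .$$
Sum over $j$ and use $\sum_j\phi_j^2\le1$, $K\ge2$ and $\delta\le1/16$:
$$\frac{N\Delta^2}2\ge(K-1)\log\frac1\delta-K\log2\ge\frac K4\log\frac1\delta .$$
Since $\Delta\le C\epsilon/L_D$, the theorem follows. ∎

**Proof of Lemma 6.** Let $M$ be as in Appendices B and C. Let $\kappa=\rho+\log(eH)$ for KL and $\kappa=1$ for $\chi^2$. We give two constructions:

- Construction 1 has $\bar\Delta\le C/\sqrt M$. It applies when $\rho\le1$, or $\rho\le1/2$ for TV.
- Construction 2 has $\bar\Delta\le C\kappa/(H\psi(\bar\rho))$. It applies to KL and $\chi^2$ for every $\rho$.

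The first settles TV. For KL and $\chi^2$, the two constructions correspond to the two terms of $L_D$. When $\rho\le1$ we use the one belonging to the larger term. When $\rho>1$ the first term is at most a constant times the second, and we use Construction 2.

*Construction 1: a random walk that offsets the adversary's drift.* Suppose first that $M<10^4$. Take $A=0$, $\tau=1$, $m=-10$ and $\bar\Delta=21$. Then $V_\theta(0)=\gamma H\,\Phi(r,m+\theta)$. Chebyshev's inequality, together with (8) or the definition of TV, gives $\Phi(r,-10)\le0.01$ and $\Phi(r,11)\ge0.49$. This suffices.

Now let $M\ge10^4$. For KL and $\chi^2$, let $\nu\in[0,\sqrt2]$ be the supremum of $-\mathbb E_q\omega$ over feasible $q$. For TV, let $\nu=0$. Take
$$A=\tau=\sqrt M,\qquad b=100/\sqrt M\le1,\qquad m=\nu-b,\qquad\bar\Delta=2b .$$
Then $[y]:=Ar(y)$ is the projection of $y$ onto $[0,A]$. The next state is $y'=[y]+\xi$, where $\xi=m+\theta+\omega$. For $\theta\in\{0,2b\}$, (8) gives $\mathbb E_q\xi^2\le(\sqrt2+1+\sqrt6)^2\le24$ under KL and $\chi^2$. For TV, the nominal law has $\mathbb E\xi^2\le2$.

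For $\theta=0$, choose a feasible $q$ with $\mathbb E_q\xi\le-b/2$; for TV, choose the nominal law. Let $U(y)=[y]^2/100$. Since $[y']^2\le([y]+\xi)^2$ and $Ab=100$,
$$0\le\mathbb E_qU(y')\le U(y)-r(y)+0.24 .$$
Thus $T_0U\le U+0.24$, and (1) gives $V_0(0)\le0.24H$.

For $\theta=2b$, let $U(y)=(A-[y])^2/100\le M/100$. Under KL and $\chi^2$, every feasible $q$ has $\mathbb E_q\xi\ge b$. Since $(A-[y'])^2\le(A-[y]-\xi)^2$,
$$0\le\mathbb E_qU(y')\le U(y)-(1-r(y))+0.24 .$$
The same bound holds for TV: the nominal law satisfies it with $0.02$ in place of $0.24$, and changing the law adds at most $\rho M/100\le0.01$. Thus $T_{2b}(-U)\ge-U+0.76$, and (1) gives $V_{2b}(0)\ge0.75H$. The difference of the two values exceeds $H/2$.

*Construction 2: a barrier that the adversary can just hold.* For standard Gaussian $\omega$, let $\Xi(z)=-\log\mathbb P(z+\omega\le0)$. This is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Write $\varphi$ for the Gaussian density. The Mills ratio asymptotics give
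$$\Xi\sim z^2/2,\quad\Xi'\sim z\quad(z\to\infty),\qquad\qquad\Xi\sim\varphi(z)/|z|,\quad\Xi'\sim\varphi(z)\quad(z\to-\infty).$$
So the positive continuous function $\Xi'/\psi(\Xi)$ tends to $\sqrt2$ at both ends. Hence $\Xi'\ge c_0\psi(\Xi)$ for a universal $c_0>0$. Put $x=1/(2H)$ and choose
$$m=\Xi^{-1}(\bar\rho),\qquad\tau=\frac{8\kappa x}{c_0\psi(\bar\rho)},\qquad\bar\Delta=2\tau,\qquad A=|m|+\sqrt{(4\bar\rho+2)/x}.$$

Let $\theta=0$. The function $V_0$ is constant on $\{y\le0\}$. From such a state, the nominal law gives $\{y'\le0\}$ probability $e^{-\bar\rho}$, so conditioning on this event is feasible. Thus $V_0(0)\le\gamma V_0(0)$, which means $V_0(0)=0$.

Let $\theta=2\tau$ and $E=\{y'\le\tau\}$. From every state, the nominal probability $P$ of $E$ satisfies
$$\log(1/P)\ge\Xi(m+\tau)\ge\bar\rho+c_0\psi(\bar\rho)\tau=\bar\rho+8\kappa x .$$
We claim that every feasible $q$ has $q(E)\le1-x$. For $\chi^2$, Cauchy–Schwarz gives $q(E)\le\sqrt{(1+\rho)P}\le e^{-4x}\le1-x$. For KL, suppose that $q(E)>1-x$. The binary entropy of $q(E)$ is then at most $x\log(e/x)$, so data processing gives
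$$\mathrm{KL}\ge(1-x)(\rho+8\kappa x)-x\log(e/x)\ge\rho+x\,(3\kappa-\log2)>\rho .$$
This proves the claim. In addition, from any state $y>\tau$, (8) and the choice of $A$ give $q(E)\le x$.

Let $U=\frac H2\mathbf 1\{y>\tau\}$. For $y\le\tau$ we have $T_{2\tau}U(y)\ge\gamma xH/2=\gamma/4$. For $y>\tau$ we have $T_{2\tau}U(y)\ge1+\gamma(1-x)H/2\ge H/2+1/4$. Therefore $T_{2\tau}U\ge U+\gamma/4$, and (1) gives $V_{2\tau}(0)\ge\gamma H/4$. ∎
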